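\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\Id}{{\rm Id}}

\begin{document}

\title{Minimal entropy production under anisotropic temperatures:
an elementary proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Unequal temperatures make some directions of motion more costly than others.
Movilla Miangolarra, Taghvaei and Georgiou showed that, for an overdamped
system with constant bath temperatures and full control of its velocity field,
the least entropy produced in a finite-time transition is a squared weighted
Wasserstein distance divided by the duration. We give a short, self-contained
proof for arbitrary end-point densities with finite second moments, minimizing
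over all finite-action weak solutions of the continuity equation.

The identities follow from one linear substitution in that equation and an
orthogonal projection, with no input from optimal transport theory. We then
prove that the minimum is attained and equals an optimal coupling cost. The key
step is to add a constant to the mollified density. This makes the velocity
bounded and globally Lipschitz, and removes the need for the superposition
principle, for non-explosion and uniqueness theorems, and for duality.
\end{abstract}

\section{Introduction}

A system that touches a hot and a cold bath at once can draw on their
difference to do work. It also pays for every change of state with entropy,
and pays more for motion along its colder degrees of freedom. How small this
payment can be made in a given time is a basic question about small engines,
natural or man-made.

Our purpose is to derive the known answer by elementary means.

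For a single bath, the question was tied to optimal mass transport by Aurell,
Mej\'ia-Monasterio and Muratore-Ginanneschi \cite{aurell}; see also
\cite{dechant}. For several baths it was answered by Movilla Miangolarra,
Taghvaei and Georgiou \cite[Props.~2 and 3]{MTG}. When non-conservative forces
are allowed, the minimum is given by a weighted Wasserstein distance, and
equally by the ordinary distance between linearly deformed states. The weighted
distance has since been used to derive speed limits \cite{sabbagh}. The proof in
\cite{MTG} passes from paths to couplings, changes variables in the coupling
problem, and returns to the ordinary distance. It therefore rests on the
Benamou--Brenier formula \cite{BB}, and it appeals to Brenier's theorem for the
optimal map.

The hard half of the Benamou--Brenier formula is to extract a coupling from a
solution of the continuity equation. For a regular velocity one follows its
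flow \cite[Thm.~8.1]{villani}. In general one mollifies by a Gaussian. The new
velocity is only locally Lipschitz, so one must prove that almost no trajectory
escapes to infinity, and that the flow reproduces the given solution
\cite[Secs.~8.1, 8.3]{AGS}. Other proofs invoke the superposition principle
\cite[Thm.~8.2.1]{AGS}, as in \cite{peyre}, or Kantorovich duality together with
the Hamilton--Jacobi equation.

We make two simplifications. First, we change variables in the continuity
equation itself, so that the identities of \cite{MTG} need no couplings at all.
The substitution is the matrix form of a scalar rescaling used by Dechant and
Sakurai \cite{dechant}; related reductions appear in \cite{CGP} and
\cite[App.~F]{final}. Second, to obtain the coupling formula and a minimizer, we
place the mollified density on top of a uniform background at rest. The
velocity then has a classical global flow, and the background is discarded at
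the end because \emph{a probability measure dominated by another must equal
it}. Following the flow of current divided by density is the method of
Dacorogna and Moser \cite{DM} (see \cite{santambrogio} for its combination with
mollification), and adding a constant to a density is a familiar device on
compact domains. We have not seen it used in this way on $\R^n$, where the
background has infinite mass. Our construction of the minimizer is the
classical displacement interpolation of McCann \cite{mccann}.

The paper is organized as follows. Section~\ref{sec:model} specifies the model
and Section~\ref{sec:space} the metric. Section~\ref{sec:main} proves the
identities (Proposition~\ref{prop:main}), and then the coupling formula and
attainment (Proposition~\ref{prop:static}). The Appendix, which these proofs do
not use, shows that for regular end-points the infimum is unchanged if states
and forces must be regular at all intermediate times.

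\section{Overdamped Systems with Several Baths}\label{sec:model}

The model of \cite{MTG} is the Langevin equation in $\R^n$
\[
dX_t=\gamma^{-1}F(t,X_t)\,dt+\sqrt{2D}\,dB_t,\qquad D=k_B\gamma^{-1}T,
\]
with friction $\gamma>0$, constant temperatures
$T={\rm diag}(T_1,\dots,T_n)>0$, and force $F=-\nabla U+f$. The density of $X_t$
obeys
\begin{equation}\label{eq:FP}
\partial_t\rho+\nabla\cdot(\rho v)=0,\qquad v=\gamma^{-1}F-D\nabla\log\rho,
\end{equation}
and entropy is produced at the rate $\gamma\int v'T^{-1}v\,\rho\,dx$, where a
prime denotes transpose. Since $f$ is unrestricted, $v$ is taken to be the
control, as in \cite{MTG}. The corresponding force is
$F=\gamma v+k_BT\nabla\log\rho$.

A \emph{state} is a probability density on $\R^n$ with finite second moment. A
\emph{transition} from $\rho_0$ to $\rho_f$ on $[0,t_f]$ is a Borel pair
$(\rho,v)$ such that the $\rho_t=\rho(t,\cdot)$ are states, with end-points
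$\rho_0$ and $\rho_f$, $\iint|v|^2\rho\,dx\,dt<\infty$, and
\begin{multline}\label{eq:weak}
\int_0^{t_f}\!\!\int(\partial_t\zeta+v\cdot\nabla\zeta)\rho\,dx\,dt\\
=\int\zeta(t_f,x)\rho_f\,dx-\int\zeta(0,x)\rho_0\,dx
\end{multline}
for all $\zeta\in C_c^\infty(\R^{1+n})$. For a symmetric positive-definite
matrix $M$, put
\[
\|v\|_{\rho M}^2=\int v'Mv\,\rho\,dx,\quad
\cA_M(\rho,v)=\int_0^{t_f}\!\|v_t\|_{\rho_tM}^2\,dt .
\]
The total entropy production is the action
$S_{\rm tot}=\cA_{\gamma T^{-1}}(\rho,v)$.

\section{The Metric and the Splitting of Velocities}\label{sec:space}

Let $\Pi_{\rho M}$ be the orthogonal projection, for the norm
$\|\cdot\|_{\rho M}$, onto the closure of
$\{M^{-1}\nabla\phi:\phi\in C_c^\infty(\R^n)\}$. Its kernel consists of the
fields $\chi$ with $\nabla\cdot(\rho\chi)=0$. Thus $\Pi_{\rho M}v$ is the
shortest field that induces $\dot\rho=-\nabla\cdot(\rho v)$, and its norm is the
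Riemannian norm of $\dot\rho$. As in \cite{MTG}, the weighted Wasserstein
distance is defined by
\[
W_{2,M}^2(\rho_0,\rho_f)=\inf\int_0^1\|\Pi_{\rho_tM}v_t\|_{\rho_tM}^2\,dt,
\]
over transitions on $[0,1]$, and $W_2=W_{2,\Id}$. The following standard
observation lets us drop the projection.

\begin{lemma}\label{lem:proj}
For each transition $(\rho,v)$ there is a transition $(\rho,w)$ with
$w_t=\Pi_{\rho_tM}v_t$ for a.e.\ $t$, and
\begin{equation}\label{eq:pyth}
\cA_M(\rho,v)=\cA_M(\rho,w)+\cA_M(\rho,v-w).
\end{equation}
Hence $W_{2,M}^2(\rho_0,\rho_f)=\inf\cA_M$ over transitions on $[0,1]$.
\end{lemma}

\begin{proof}
In the Hilbert space with squared norm $\cA_M(\rho,\cdot)$, let $w$ be the
projection of $v$ onto the closed span of the fields $a(t)M^{-1}\nabla\phi(x)$,
with $a$ bounded and $\phi\in C_c^\infty$. Then \eqref{eq:pyth} holds. A
convergent sequence in this space has a subsequence that converges for a.e.\
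$t$, so $w_t$ lies in the range of $\Pi_{\rho_tM}$. Orthogonality, applied to a
countable $C^1$-dense family of $\phi$, gives
$\nabla\cdot(\rho_t(v_t-w_t))=0$ for a.e.\ $t$. So $w_t=\Pi_{\rho_tM}v_t$, and
$w$ satisfies \eqref{eq:weak}.
\end{proof}

For $M=\gamma T^{-1}$, equation \eqref{eq:pyth} is the splitting of
$S_{\rm tot}$ into \emph{excess} and \emph{housekeeping} parts in \cite{MTG}.

\section{Least Entropy Production under Full Actuation}\label{sec:main}

\subsection{Reduction to a single temperature}

We write $L\#\rho$ for the push-forward of $\rho$ by $x\mapsto Lx$.

\begin{prop}\label{prop:main}
Let $M=\gamma T^{-1}$, $\tau=\sqrt[n]{\det T}$ and $\mathbf T=T/\tau$. For all
states $\rho_0,\rho_f$ and all $t_f>0$,
\begin{equation}\label{eq:main}
\begin{split}
\inf S_{\rm tot}&=\frac1{t_f}W_{2,M}^2(\rho_0,\rho_f)\\
&=\frac{\gamma}{t_f\tau}
W_2^2\big(\mathbf T^{-1/2}\#\rho_0,\mathbf T^{-1/2}\#\rho_f\big),
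\end{split}
\end{equation}
where the infimum is over transitions from $\rho_0$ to $\rho_f$ on $[0,t_f]$.
\end{prop}

\begin{proof}
For an invertible matrix $L$, set
\[
\tilde\rho_s=L\#\rho_{t_fs},\qquad \tilde v(s,Lx)=t_fLv(t_fs,x).
\]
Substituting $\zeta(t,x)=\tilde\zeta(t/t_f,Lx)$ in \eqref{eq:weak} shows that
this is a bijection onto the transitions from $L\#\rho_0$ to $L\#\rho_f$ on
$[0,1]$. For every weight $N$,
\begin{equation}\label{eq:scale}
\cA_N(\tilde\rho,\tilde v)=t_f\,\cA_{L'NL}(\rho,v).
\end{equation}
Take infima and use Lemma~\ref{lem:proj}. The choice $(L,N)=(\Id,M)$ gives the
first expression in \eqref{eq:main}. The choice
$(L,N)=(\mathbf T^{-1/2},\Id)$, for which $L'NL=(\tau/\gamma)M$, gives the
second.
\end{proof}

\subsection{Couplings and the optimal transition}

It remains to show that the infimum is a minimum, and that the distance agrees
with its usual static form. A \emph{coupling} is a pair of random vectors
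$X\sim\rho_0$, $Y\sim\rho_f$. We use Prokhorov's theorem and the portmanteau
theorem in the following form.

\smallskip\noindent
$(*)$ \emph{If the laws of $X_k$ are tight and $\E|Y_k-X_k|^2$ is bounded, then
a subsequence of $(X_k,Y_k)$ converges in law to a pair $(X,Y)$ with
$\E|Y-X|^2\le\limsup_k\E|Y_k-X_k|^2$.}

\begin{prop}\label{prop:static}
For all states $\rho_0,\rho_f$ and every symmetric $M>0$,
\[
W_{2,M}^2(\rho_0,\rho_f)=\min_{\rm couplings}\E\,(Y-X)'M(Y-X).
\]
The infimum in \eqref{eq:main} is attained by a transition in which $\rho_t$ is
the law of $X+(t/t_f)(Y-X)$, for an optimal coupling, and $v_t$ is Lipschitz
for each $0<t<t_f$.
\end{prop}

\begin{proof}
By \eqref{eq:scale} with $L=M^{1/2}$ and $N=\Id$, we may assume that $M=\Id$ and
$t_f=1$. Write $\cA=\cA_{\Id}$ and call $\E|Y-X|^2$ the cost of a coupling.

\smallskip
\emph{Step 1: every transition yields a coupling of cost at most
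$\cA(\rho,v)$.}
Extend the transition to $t\in\R$ by resting at $\rho_0$ before time $0$ and at
$\rho_f$ after time $1$, with $v=0$. By \eqref{eq:weak}, the continuity equation
holds on $\R^{1+n}$ in the sense of distributions. Let
$\kappa(t,x)=a(t)b(x)$, where $a$ and $b$ are smooth probability densities
supported within distance $\epsilon$ of the origin. Define
\begin{equation}\label{eq:background}
r=\epsilon+\kappa*\rho,\qquad u=\frac{\kappa*(\rho v)}{r}.
\end{equation}
The added constant has zero time derivative, so
$\partial_tr+\nabla\cdot(ru)=0$. Each $\rho_t$ has unit mass and
$\rho v\in L^1(\R^{1+n})$, so both convolutions are bounded along with all their
derivatives. Since $r\ge\epsilon$, the same is true of $u$. Moreover, by the
Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
r|u|^2\le\kappa*(\rho|v|^2).
\end{equation}

Thus $u$ has a global flow of diffeomorphisms $\Phi_t$, which we start from the
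identity at $t=-\epsilon$. By Liouville's formula, $r(t,\Phi_t)\det\nabla\Phi_t$
has time derivative
\[
\big(\partial_tr+\nabla\cdot(ru)\big)(t,\Phi_t)\,\det\nabla\Phi_t=0 .
\]
So $\Phi_t$ carries the measure $r_{-\epsilon}\,dx$ to $r_t\,dx$. Let
$X_\epsilon$ have density $b*\rho_0$. As
$b*\rho_0\le\epsilon+b*\rho_0=r_{-\epsilon}$, the density of
$\Phi_t(X_\epsilon)$ is at most $r_t$. For
$Y_\epsilon=\Phi_{1+\epsilon}(X_\epsilon)$, Cauchy--Schwarz in time and
\eqref{eq:CS} give
\begin{align*}
\E|Y_\epsilon-X_\epsilon|^2
&\le(1+2\epsilon)\int_{-\epsilon}^{1+\epsilon}\!\!\int|u|^2r\,dx\,dt\\
&\le(1+2\epsilon)\,\cA(\rho,v).
\end{align*}

Let $\epsilon\to0$. By $(*)$ there is a subsequential limit $(X,Y)$, with
$X\sim\rho_0$ and $\E|Y-X|^2\le\cA(\rho,v)$. The density of $Y_\epsilon$ is at
most $r_{1+\epsilon}=\epsilon+b*\rho_f$, so $\E\psi(Y)\le\int\psi\rho_f\,dx$ for
every continuous, compactly supported $\psi\ge0$. The law of $Y$ is therefore
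dominated by $\rho_f\,dx$. Both have mass one, so $Y\sim\rho_f$.

\smallskip
\emph{Step 2: an optimal coupling yields a transition whose action is its
cost.}
An optimal coupling $(X,Y)$ exists by $(*)$. Let $\pi$ be its law and $\Gamma$
the support of $\pi$. For any two points $(x,y),(\bar x,\bar y)\in\Gamma$,
\begin{equation}\label{eq:mono}
(x-\bar x)\cdot(y-\bar y)\ge0 .
\end{equation}
Otherwise the product is negative throughout two small disjoint neighborhoods
of these points. Let $\alpha,\beta$ be the normalized restrictions of $\pi$ to
them, with marginals $\alpha_i,\beta_i$. For small $\delta>0$,
\[
\pi+\delta(\alpha_1\otimes\beta_2+\beta_1\otimes\alpha_2-\alpha-\beta)
\]
is the law of a coupling. Its cost differs from that of $\pi$ by
$2\delta\iint(x-\bar x)\cdot(y-\bar y)\,d\alpha\,d\beta<0$, a contradiction.

Fix $0<t<1$, and put $z=(1-t)x+ty$ and $\bar z=(1-t)\bar x+t\bar y$. By
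\eqref{eq:mono},
\[
|z-\bar z|^2\ge(1-t)^2|x-\bar x|^2+t^2|y-\bar y|^2 .
\]
So on $\Gamma$ both $x$ and $y$ are Lipschitz functions of $z$. Lipschitz maps
preserve null sets and $X$ has a density; hence $Z_t=(1-t)X+tY$ has a density
$\rho_t$, which can be taken Borel in $(t,z)$. Also $y-x$ is a Lipschitz
function of $z$, with constant $\ell_t=1/(t(1-t))$. McShane's formula
\[
v_i(t,z)=\inf_{(x,y)\in\Gamma}\big\{y_i-x_i+\ell_t|z-(1-t)x-ty|\big\}
\]
extends it to a Borel field, Lipschitz in $z$, with $v(t,Z_t)=Y-X=\dot Z_t$.
Integrating $\frac{d}{dt}\zeta(t,Z_t)$ over $[0,1]$ and taking expectations
gives \eqref{eq:weak}. Finally, $\cA(\rho,v)=\E|Y-X|^2$.

\smallskip
By the two steps, the least action is attained and equals the least cost.
Lemma~\ref{lem:proj} identifies it with $W_2^2(\rho_0,\rho_f)$.
\end{proof}

\begin{remark}\label{rem:reg}
Propositions 2 and 3 of \cite{MTG} constrain paths by the continuity equation
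and the end-points, as we do. That paper also has standing assumptions: (A1)
$\nabla^2\log\rho$ is bounded and $|\nabla\log\rho|\to\infty$ at infinity, and
(A2) velocities are Lipschitz. Our proofs need neither, and the minimum is the
same over any subclass of transitions that contains the minimizer above.

Assumption A2 cannot be imposed uniformly up to the end-points. A Gaussian and
$\rho_f\propto\exp(-(1+x^2)^{3/4})$ both satisfy A1, but no field Lipschitz on
$[0,t_f]\times\R$ joins them, since its flow preserves sub-Gaussian tails. For
end-points satisfying A1, the Appendix shows that imposing A1 and A2 at all
intermediate times leaves the infimum unchanged. We do not claim that it is
always attained in that smaller class. $\Box$
\end{remark}

\section{Conclusions}

Under full actuation, constant anisotropic temperatures amount to a linear
change of coordinates in the continuity equation. The passage from that equation
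to couplings needs only the flow of a bounded smooth field, once a uniform
background is added. Conservative actuation is different, because the
substitution does not in general preserve gradient forces. The optimization
problems of \cite{MTG} for that case are not treated here.

\begin{thebibliography}{99}

\bibitem{aurell} E.~Aurell, C.~Mej\'ia-Monasterio, and P.~Muratore-Ginanneschi,
``Optimal protocols and optimal transport in stochastic thermodynamics,''
\emph{Phys. Rev. Lett.}, vol.~106, 250601, 2011.

\bibitem{dechant} A.~Dechant and Y.~Sakurai, ``Thermodynamic interpretation of
Wasserstein distance,'' arXiv:1912.08405, 2019.

\bibitem{MTG} O.~Movilla Miangolarra, A.~Taghvaei, and T.~T. Georgiou,
``Minimal entropy production in the presence of anisotropic fluctuations,''
arXiv:2302.04401, 2023.

\bibitem{sabbagh} R.~Sabbagh, O.~Movilla Miangolarra, and T.~T. Georgiou,
``Wasserstein speed limits for Langevin systems,'' arXiv:2312.07788, 2023.

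\bibitem{BB} J.-D. Benamou and Y.~Brenier, ``A computational fluid mechanics
solution to the Monge--Kantorovich mass transfer problem,'' \emph{Numer. Math.},
vol.~84, pp.~375--393, 2000.

\bibitem{villani} C.~Villani, \emph{Topics in Optimal Transportation}. AMS,
2003.

\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e, \emph{Gradient Flows in
Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2005.

\bibitem{peyre} G.~Peyr\'e, ``Optimal transport for machine learners,''
arXiv:2505.06589, 2025.

\bibitem{CGP} Y.~Chen, T.~T. Georgiou, and M.~Pavon, ``Optimal transport over a
linear dynamical system,'' arXiv:1502.01265, 2015.

\bibitem{final} ``Optimizing optimal transport: Role of final distributions in
finite-time thermodynamics,'' arXiv:2509.11314, 2025.

\bibitem{DM} B.~Dacorogna and J.~Moser, ``On a partial differential equation
involving the Jacobian determinant,'' \emph{Ann. Inst. H. Poincar\'e Anal. Non
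Lin\'eaire}, vol.~7, pp.~1--26, 1990.

\bibitem{santambrogio} F.~Santambrogio, ``A Dacorogna--Moser approach to flow
decomposition and minimal flow problems,'' arXiv:1310.2738, 2013.

\bibitem{mccann} R.~J. McCann, ``A convexity principle for interacting gases,''
\emph{Adv. Math.}, vol.~128, pp.~153--179, 1997.

\bibitem{ABV} M.~S. Albergo, N.~M. Boffi, and E.~Vanden-Eijnden, ``Stochastic
interpolants: A unifying framework for flows and diffusions,''
arXiv:2303.08797, 2023.

\end{thebibliography}

\section*{Appendix}

We prove the claim on regular transitions in Remark~\ref{rem:reg}. The
construction is a truncated form of the stochastic interpolants of \cite{ABV}.

\begin{prop}
Let $\rho_0$ and $\rho_f$ satisfy A1. The infimum in \eqref{eq:main} is
unchanged if we require, for every $0<t<t_f$, that $\rho_t$ be smooth and
satisfy A1, and that $v_t$ and the force
$F_t=\gamma v_t+k_BT\nabla\log\rho_t$ be smooth and Lipschitz in $x$.
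\end{prop}

\begin{proof}
The condition on $F_t$ follows from the others, and those are preserved by the
substitution in Proposition~\ref{prop:main}. So we may take $M=\Id$ and $t_f=1$.

First, A1 implies finite fourth moments, by a standard Lyapunov argument. Let
$V=-\log\rho_0$ and $g=e^{\min(|x|,k)}$. Integration by parts and
$|\nabla g|\le g$ give
\[
\int\big(|\nabla V|^2-\Delta V-|\nabla V|\big)g\,\rho_0\,dx\le0 .
\]
The bracket is bounded below, and is at least $1$ outside a ball. Hence
$\int g\rho_0\,dx$ is bounded in $k$, and $\int e^{|x|}\rho_0\,dx<\infty$. The
same holds for $\rho_f$.

Take an optimal coupling $(X,Y)$ and an independent standard Gaussian vector
$G$. With $\sigma=\epsilon t(1-t)$ and $h_\sigma(x)=x/(1+\sigma|x|)$, set
\[
H_t=(1-t)h_\sigma(X)+t\,h_\sigma(Y),\qquad Z_t=H_t+\sigma G .
\]
Then $Z_0=X$ and $Z_1=Y$. Since $|h_\sigma(x)-x|\le\sigma|x|^2$ and
$|\partial_\sigma h_\sigma(x)|\le\min(|x|^2,\sigma^{-2})$,
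\[
|\dot Z_t-(Y-X)|\le2\epsilon\,(|X|^2+|Y|^2+|G|).
\]
Let $\rho_t$ be the density of $Z_t$, and let $v(t,z)=\E[\dot Z_t\mid Z_t=z]$.
Differentiating $\E\zeta(t,Z_t)$ gives \eqref{eq:weak}, and Jensen's inequality
gives
\[
\cA(\rho,v)\le\int_0^1\E|\dot Z_t|^2dt\ \longrightarrow\ \E|Y-X|^2
\quad(\epsilon\to0).
\]

For $0<t<1$, both $H_t$ and $\dot H_t$ are bounded. Let $\E_z$ denote
expectation reweighted in proportion to $\exp(-|z-H_t|^2/2\sigma^2)$. Then
\begin{align*}
\nabla\log\rho_t(z)&=\sigma^{-2}(\E_zH_t-z),\\
v(t,z)&=\E_z\dot H_t+(\dot\sigma/\sigma)(z-\E_zH_t).
\end{align*}
For a bounded function $B$ of $(X,Y)$, the map $z\mapsto\E_zB$ is smooth and
bounded, with bounded derivative $\sigma^{-2}{\rm Cov}_z(B,H_t)$. So $\rho_t$
satisfies A1 and $v_t$ is Lipschitz. Proposition~\ref{prop:static} completes the
proof.
\end{proof}

\end{document}
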